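# The Optimal Rate for Estimating Task Similarity in Multitask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for multitask learning charge each task for its divergence from the tasks it borrows from. In the bound of Shui et al. (2019), this charge is an average over $T$ tasks, yet the error of estimating it from $n$ examples per task does not decrease with $T$. We determine how much averaging can help. For discriminator classes of VC dimension $d\ge2$, balanced task weights, $n\ge d$ and $\log T\le n^{1/6}$, the worst-case minimax error is
$$\sqrt{d/n}\,(\log T)^{-1/d},$$
up to an absolute power of $\log\log T$. Halfspaces in $\mathbb R^d$ already exhibit this dependence on $n$ and $T$. Beating the empirical divergence by a large constant factor requires a number of tasks doubly exponential in $d$. The lower bounds use two nested moment-matching constructions. The matching estimator combines chaining with a low-degree approximation of the OR function.

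## 1 Introduction

Multitask learning is most useful when there are many tasks and each has few examples. Its theory usually bounds the average risk over tasks, so that statistical errors can cancel.

Shui et al. [2019] bound this average by a weighted empirical loss and a weighted average of divergences between tasks. The second term motivates their adversarial loss. Passing from its population value to its empirical value costs
$$C_2=2\sqrt{\frac{2d\log(2n)+\log(32T/\delta)}{n}}$$
when every task has $n$ examples. This is at least the order of the error of learning each task alone.

It is natural to hope that $C_2$ comes from treating the pairs separately. Averaging empirical divergences reduces their variance but leaves their bias. With many tasks, one can instead average estimates that have small bias and large variance. The question is how small the resulting error can be.

We answer this question up to powers of $\log\log T$. We first show that no estimator improves on the order $\sqrt{d/n}$ until $T$ is doubly exponential in $d$. We then show that the gain beyond that point is essentially limited to $(\log T)^{1/d}$, even for linear discriminators. Finally, we construct an estimator that achieves this gain for every VC class.

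## 2 Related Work

**Multitask bounds.** Divergences defined by a VC class, and their plug-in estimates, come from [Kifer et al., 2004; Ben-David et al., 2010]. Pentina and Lampert [2017] and Shui et al. [2019] average them over tasks. Chaining gives the plug-in error $O(\sqrt{d/n})$, with no gain from $T$.

**Estimating divergences and populations.** For one pair of distributions, polynomial approximation gains a logarithm for the $L_1$ distance [Jiao et al., 2018], and plug-in is nearly optimal for several other metrics [Liang, 2019]. The closest multitask result concerns $T$ coins tossed $n$ times each. Building on [Tian et al., 2017], Vinayak et al. [2019] obtain the rate $(n\log T)^{-1/2}$ for the distribution of the biases, for $n$ between $\log T$ and a small power of $T$. We know of no published rate in $T$ for general VC classes or for halfspaces in dimension $d\ge2$.

**Polynomial methods.** Lower bounds by moment matching go back to [Lepski et al., 1999]. In noisy population recovery, estimating the mass of one string in $\{0,1\}^s$ takes $\exp(\Theta(s^{1/3}))$ samples [Polyanskiy et al., 2017; De et al., 2017]. Theorem 1 adapts that phenomenon to $s\approx2^d$. Our main results, Theorems 2 and 3, rest on the approximate degree $\Theta(\sqrt s)$ of OR [Nisan and Szegedy, 1994]. Lemma 2 is a variant of the dual polynomial of Špalek [2008]. Lemma 4 is a polynomial form of recursive amplitude amplification [Aaronson and Ambainis, 2005]. Our perturbations for halfspaces are ridgelets [Candès, 1999].

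## 3 Preliminaries

There are $T$ tasks with input distributions $\mathcal D_1,\dots,\mathcal D_T$. Each provides $n$ examples, and all examples are independent. The relation coefficients $\alpha_{t,i}\ge0$ are fixed and have row sums one. Diagonal coefficients multiply a zero divergence, so we take $\alpha_{t,t}=0$. Define
$$T_\alpha=\frac{T^2}{\sum_i\big(\sum_t\alpha_{t,i}\big)^2}\le T.$$
We call $\alpha$ *balanced* if its column sums are also one. In that case $T_\alpha=T$.

Throughout, $T\ge16$, $d\ge2$, and logarithms are natural. The positive constants $c,C$ are absolute unless stated otherwise. We identify binary hypotheses with sets, write $\mu f=\int f\,d\mu$, and adopt the usual measurability conventions.

## 4 Similarity Measures

**Divergence of a class.** For a class $\mathcal A$ of sets, let
$$d_{\mathcal A}(P,Q)=\sup_{A\in\mathcal A}|P(A)-Q(A)|,\qquad S_{\mathcal A}=\frac1T\sum_{t,i}\alpha_{t,i}\,d_{\mathcal A}(\mathcal D_t,\mathcal D_i).$$
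Taking $\mathcal A=\mathcal H$ gives, up to a factor two, the divergence of Ben-David et al. [2010]. This is what a discriminator from $\mathcal H$ measures. Taking the class $\mathcal H\Delta\mathcal H$ of symmetric differences gives the divergence in the bound of Shui et al. Their proof starts from
$$\frac1T\sum_tR_t(h_t)\le\frac1T\sum_{t,i}\alpha_{t,i}\big(R_i(h_t)+\lambda_{t,i}\big)+S_{\mathcal H\Delta\mathcal H},\tag{1}$$
where $R_t$ is the risk on task $t$ and $\lambda_{t,i}=\inf_h(R_t(h)+R_i(h))$.

**Minimax error.** Let $\mathcal E(\mathcal A)$ be the infimum of those $e$ for which some estimator satisfies
$$\mathbb P(|\hat S-S_{\mathcal A}|>e)\le1/4\quad\text{for all }\mathcal D_1,\dots,\mathcal D_T.$$
This also limits upper confidence bounds, such as the empirical divergence plus $C_2$. If a bound is valid with probability $7/8$ and overshoots by at most $e$ with probability $7/8$, then $e\ge\mathcal E(\mathcal A)$.

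## 5 Theoretical Guarantees

We begin with the range in which more tasks do not help.

**Theorem 1.** *Let $n\ge d$ and $\log T\le c\,2^{d/8}$. There is a class $\mathcal H$ of VC dimension at most $d$ such that, for every $\alpha$,*
$$\min\{\mathcal E(\mathcal H),\mathcal E(\mathcal H\Delta\mathcal H)\}\ge\tfrac19\sqrt{d/n}.$$

The next result limits the gain beyond that range.

**Theorem 2.** *Let $n\ge d$ and $\log T\le n^{1/6}$.*

*(a) There is a class $\mathcal H$ of VC dimension at most $d$ such that, for every $\alpha$,*
$$\min\{\mathcal E(\mathcal H),\mathcal E(\mathcal H\Delta\mathcal H)\}\ge c\sqrt{\frac dn}\,\frac{(\log T)^{-1/d}}{(\log\log T)^4}.$$

*(b) For halfspaces in $\mathbb R^d$ and every $\alpha$,*
$$\mathcal E(\mathcal H)\ge \frac{c_d}{\sqrt n}\,\frac{(\log T)^{-1/d}}{(\log\log T)^{3}}.$$

For the upper bound, assume that there are $v\ge2$ and $c_0\ge1$ such that, for every finitely supported distribution $Q$ and every $\tau\in(0,1]$,
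$$\mathcal A\text{ has a }\tau\text{-net for the distance }Q(A\Delta A')\text{ of size at most }(c_0/\tau)^v.\tag{2}$$
By Haussler [1995], a class $\mathcal H$ of VC dimension $d$ satisfies (2) with $(v,c_0)=(d,30)$. Hence $\mathcal H\Delta\mathcal H$ satisfies it with $(2d,60)$. A class with $O(m^d)$ traces on $m$ points, such as halfspaces in $\mathbb R^d$, satisfies it with $v=d$ and some constant $c_0$ [Matoušek, 1999, Lemma 5.14].

**Theorem 3.** *Assume (2), and suppose that $\ell=\min\{\log T_\alpha,n^{1/6}\}$ satisfies $\log\ell\ge1$. There is an estimator such that, for all task distributions,*
$$\sqrt{\mathbb E(\hat S-S_{\mathcal A})^2}\le C\underbrace{\sqrt{\frac vn}}_{\text{Plug-in rate}}\ \underbrace{\ell^{-1/v}}_{\text{Gain from tasks}}\Big(1+\frac{\log\ell}{v}\Big)^5,$$
*where $C$ depends only on $c_0$.*

The theorems have the following consequences.

- **The optimal rate.** For balanced $\alpha$, $n\ge d$ and $\log T\le n^{1/6}$,
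$$\sup_{\mathrm{VC}(\mathcal H)\le d}\mathcal E(\mathcal H)=\sqrt{d/n}\,(\log T)^{-1/d}(\log\log T)^{\pm O(1)}.$$
For fixed $d$, halfspaces in $\mathbb R^d$ have the same rate.
- **The number of tasks.** Improving on $\sqrt{d/n}$ by a large constant factor requires $\exp(\exp(\Omega(d)))$ tasks. For balanced $\alpha$ and large $n$, $\exp(\exp(O(d)))$ tasks suffice. Both statements hold for $\mathcal H$ and for $\mathcal H\Delta\mathcal H$.
- **The term $C_2$.** By Chebyshev's inequality, the last term of (1) can be replaced, with probability $1-\delta$, by $\hat S$ plus $\delta^{-1/2}$ times the bound of Theorem 3 with $v=2d$. For this divergence, the best exponent of $1/\log T$ lies between $1/(2d)$ and $1/d$.

**Remark.** The lower bounds persist with labels and with $\lambda_{t,i}=0$: label every task by one known member of $\mathcal H$. Theorem 3 also covers $[0,1]$-valued critics of pseudo-dimension $d$. It suffices to append a uniform variable to each example and let $\mathcal A$ be the class of subgraphs.

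## 6 Debiased Similarity Estimator

We construct a low-bias estimate for one pair $(P,Q)$ and then average over pairs. The construction has an integer parameter $L\ge v$.

The intuition is as follows. With $T$ tasks we can afford the variance of debiasing a function of about $\log T$ coordinates. A maximum of $M$ numbers is nearly a sum of functions of about $\sqrt M$ coordinates each. We can therefore debias a net of size about $(\log T)^2$, whose $L_2$ radius is about $(\log T)^{-1/v}$.

### 6.1 A tree of nets

Draw a fair sign $s$, then draw $x$ from $P$ if $s=1$ and from $Q$ otherwise. Let $\mu$ be the law of $(x,s)$. The two samples simulate $n$ draws from $\mu$. Let $\mathcal F$ consist of $0$ and the functions $\pm s\mathbf 1_A(x)$ for $A\in\mathcal A$, so that
$$d_{\mathcal A}(P,Q)=2\sup_{f\in\mathcal F}\mu f.$$
Set
$$N=\lfloor n/3\rfloor,\quad \tau_j=2c_0\,9^{-j/v},\quad r_j=300L^33^j,\quad w=\frac{9^L}{\sqrt N},\quad \sigma=\frac1L\sqrt{\frac{\tau_L}N}.$$

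Let $\hat\mu$ be the empirical measure of the first $N$ draws. By (2), for $0\le j\le L$ there is a $\tau_j$-net $\mathcal F_j\subseteq\mathcal F$ in squared $L_2(\hat\mu)$ distance with $|\mathcal F_j|\le9^j$. We use $\{0\}$ whenever $\tau_j\ge1$.

Form a tree with $\mathcal F_j$ at depth $j$, joining each node to a nearest node at the previous depth. Assign each $f\in\mathcal F$ to a nearest $\pi(f)\in\mathcal F_L$, and delete nodes with no assigned function in their subtree. For each nonroot node let $g_u=u-\mathrm{parent}(u)$. At depth $j$ we have $\hat\mu g_u^2\le\tau_{j-1}$.

For a vector $z$ indexed by the nonroot nodes and a leaf $u$, define
$$\Lambda_u(z)=\sup_{\pi(f)=u}\hat\mu f+\sum_{u'\text{ on the path to }u}z_{u'},\qquad\Lambda(z)=\max_u\Lambda_u(z).$$
The plug-in value is $\Lambda(0)$. We will estimate $\Lambda(z^*)$, where $z^*_u=(\mu-\hat\mu)g_u$.

### 6.2 A sparse trigonometric approximation

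Let $p$ be the polynomial of Lemma 4 below, which approximates the OR of the leaves. On the box with sides $[-w,w)$, set
$$\Phi(z)=-Lw+\int_{-Lw}^{Lw}p\Big(\big(\mathbf 1\{\Lambda_u(z)>\Lambda(0)+t\}\big)_u\Big)\,dt,$$
and extend $\Phi$ periodically. Its frequencies $\xi=(\xi_1,\dots,\xi_L)$, grouped by depth, have entries in $(\pi/w)\mathbb Z$.

Let $\Sigma_j=(\hat\mu(g_ug_{u'}))$ be the Gram matrix at depth $j$, and put
$$\Gamma_j=\sigma^2(I+\Sigma_j/\tau_{j-1}),\qquad E_j(\xi)=\xi_j^\top\Gamma_j\xi_j.$$
Let $\Xi$ contain those $\xi$ such that, for every $j$, the vector $\xi_j$ has at most $r_j$ nonzero entries and $E_j(\xi)\le56Lr_j$. With $\hat\Phi(\xi)$ the Fourier coefficients of $\Phi$, put
$$c_\xi=\hat\Phi(\xi)\,e^{-\sum_jE_j(\xi)/2},\qquad f_\xi=\sum_u\xi_ug_u.$$

### 6.3 Estimation algorithm

**Algorithm 1**

1. For each pair $(t,i)$, construct the objects above with independent internal randomness.
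2. Draw $N'\sim\mathrm{Poisson}(N)$. If $N'>2N$, set $\hat d_{t,i}=2\Lambda(0)$. Otherwise take $N'$ unused draws $X_l$ from $\mu$ and set $\hat d_{t,i}=2\Lambda(0)+2\,\mathrm{Re}\,Y$, where
$$Y=\sum_{\xi\in\Xi}c_\xi\,e^{-\mathrm i\hat\mu f_\xi}\prod_{l\le N'}\Big(1+\frac{\mathrm if_\xi(X_l)}N\Big).$$
3. Return $\hat S=T^{-1}\sum_{t,i}\alpha_{t,i}\hat d_{t,i}$.

## 7 Conclusion

We determined the worst-case rate for estimating average task similarity with a VC class of discriminators. More tasks help, but only by a $d$th root of a logarithm. These results concern the similarity term and do not bound the risk of learning the tasks. Our estimator is not computationally efficient. We have not determined the exact exponent for $\mathcal H\Delta\mathcal H$ in terms of $\mathrm{VC}(\mathcal H)$, or the rate when $\log T>n^{1/6}$.

## Proof of Theorem 1

### Theoretical tools

**Lemma 1.** *Suppose two priors on task collections give data distributions within total variation $1/5$. Suppose $S_{\mathcal A}\le s_0$ with probability at least $0.9$ under the first, and $S_{\mathcal A}\ge s_1$ with probability at least $0.9$ under the second. Then $\mathcal E(\mathcal A)\ge(s_1-s_0)/2$.*

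*Proof.* A more accurate estimator, thresholded at the midpoint, gives a test whose two error probabilities sum to at most $2(0.25+0.1)=0.7$. Every test has sum at least $0.8$. ∎

Fix $\gamma=10^{-4}$ and $a_0=7/\gamma$.

**Lemma 2.** *For every $k\ge1$, there are laws $\zeta_0^k,\zeta_1^k$ on $\{0,\dots,a_0k^2\}$ with equal moments up to order $k$ and*
$$\zeta_0^k(0)\ge1-\gamma,\qquad\zeta_1^k(0)=0,\qquad\zeta_1^k(1)\ge1-\gamma.$$

*Proof.* For polynomials of degree at most $k$, Lagrange interpolation gives
$$p(0)=l_0p(1)+\sum_{j=1}^kl_jp(a_0j^2),\qquad |l_j|=\frac1{a_0j^2-1}\cdot\frac{2(k!)^2}{(k-j)!(k+j)!}\le\frac4{a_0j^2}\quad(j\ge1).$$
Thus $\sum_{j\ge1}|l_j|\le\gamma$, and taking $p=1$ shows $l_0>0$. Move the negative terms to the left. The two sides then integrate $p$ against positive measures of equal mass at least one. Normalize them. ∎

From now until the proof of Theorem 3, let $k=\lceil\log T\rceil$. For $s\ge a_0k^2$, let $\pi_i$ be the law of $b\in\{0,1\}^s$ whose weight is drawn from $\zeta_i^k$ and whose support is uniform given the weight. Write $b_J=\prod_{j\in J}b_j$ and $D_J=\mathbb E_{\pi_1}b_J-\mathbb E_{\pi_0}b_J$. The conditional mean of $b_J$ is a polynomial of degree $|J|$ in the weight, and it lies in $[0,(a_0k^2/s)^{|J|}]$. Hence
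$$D_J=0\ \text{ for }|J|\le k,\qquad|D_J|\le(a_0k^2/s)^{|J|}.\tag{3}$$

### Proof in two steps

**Step 1: Indistinguishability.** Let $s=2^d-1$ and $\varepsilon=\frac12\sqrt{d/n}$. On $\{\pm1\}^s$, let $\mathcal H$ consist of $\emptyset$ and the sets $\{x_j=1\}$. It has $2^d$ members, so its VC dimension is at most $d$.

Let $P_b$ have independent coordinates with means $\varepsilon b_j$. Under prior $i$, the tasks are independent copies of $P_b$ with $b\sim\pi_i$. Choose $c$ so that the hypothesis of the theorem implies
$$a_0^2k^4e^{d/4}/s\le1/16.$$

Relative to the uniform law, the density of $P_b^{\otimes n}$ is $\prod_j(1+b_jV_j)$, where $V_j=\prod_{l\le n}(1+\varepsilon x_{l,j})-1$. Under the uniform law, the $V_j$ are independent and centered, with variance $(1+\varepsilon^2)^n-1\le e^{d/4}$. By (3), the squared $L_2$ distance between the two mixture densities is at most
$$\sum_JD_J^2e^{d|J|/4}\le\sum_{j>k}16^{-j}=16^{-k}/15.$$
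The total variation for all $T$ tasks is therefore at most $T4^{-k}/7<1/5$.

**Step 2: Separation.** The probability of $\{x_j\ne x_l\}$ varies with $b$ by at most $\varepsilon^2/2$. Hence both divergences between $P_b$ and $P_{b'}$ equal $(\varepsilon/2)\mathbf 1\{b\ne b'\}$.

For independent $b,b'$, the event $b\ne b'$ has probability at most $2\gamma$ under $\pi_0$. Under $\pi_1$, it has probability at least $1-1/s\ge1-\gamma$. By Markov's inequality, Lemma 1 applies with $s_0=20\gamma\varepsilon/2$ and $s_1=(1-10\gamma)\varepsilon/2$. This gives the theorem. ∎

## Proof of Theorem 2

### Theoretical tools

Set
$$s=a_0k^2,\quad M=50s,\quad m=\max\{1100,\lceil\log_2(40s)\rceil\},\quad\rho=\sqrt{1-\frac1{a_0m^2}},\quad\theta=1-\rho.$$
Then $M\le Ck^2$ and $\theta\ge1/(2a_0m^2)\ge c/\log^2k$. Define
$$F_1(z)=\max_u|z_u|,\qquad F_2(z)=\max_{u\ne u'}|z_u+z_{u'}|.$$

**Lemma 3.** *Let $\varphi_1,\dots,\varphi_M$ be centered under a distribution $U$, with*
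$$\sum_u|\varphi_u|\le\sqrt n/2,\qquad U\Big(\sum_uy_u\varphi_u\Big)^2\le\|y\|_2^2\quad\text{for all }y.\tag{4}$$
*For $y\in[-1,1]^M$, let $P_y=(1+n^{-1/2}\sum_uy_u\varphi_u)U$. Suppose that for some $\varepsilon>0$, some $i\in\{1,2\}$ and all $y,y'$,*
$$\big|d_{\mathcal A}(P_y,P_{y'})-\varepsilon F_i(y-y')\big|\le\varepsilon\theta/10.\tag{5}$$
*Then $\mathcal E(\mathcal A)\ge\varepsilon\theta/3$.*

*Proof.* **The priors.** Let $\nu_0$ be the law of $\pm\sqrt{1-t/(a_0m^2)}$, with a fair sign and $t\sim\zeta_1^m$. Define $\nu_1$ in the same way with $t\sim\zeta_0^m$. Their first $m$ moments agree. The law $\nu_0$ is supported in $[-\rho,\rho]$ and has mass at least $1-\gamma$ on $\{\pm\rho\}$. The law $\nu_1$ has mass at least $1-\gamma$ on $\{\pm1\}$.

Split the coordinates into $s$ blocks of size $50$. Independently for each task, draw $b\sim\pi_0$ under the first prior and $b\sim\pi_1$ under the second. Then draw the coordinates of $y$ independently, using $\nu_{b_j}$ in block $j$.

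**Indistinguishability.** Put $\chi=\nu_1^{\otimes50}-\nu_0^{\otimes50}$. The law of block $j$ is $\nu_0^{\otimes50}+b_j\chi$, so
$$\mathbb E[P_y^{\otimes n}\mid b]=\sum_Jb_JG_J.$$
Here $G_J$ integrates $P_y^{\otimes n}$ against $\chi$ on the blocks in $J$ and against $\nu_0^{\otimes50}$ on the others.

Fix the coordinates outside a nonempty set $J$ of blocks. Let $y^0$ be $y$ with the blocks in $J$ set to zero, and write $P_y=(1+g)P_{y^0}$. The function $g$ is linear in the coordinates of those blocks and centered under $P_{y^0}$. Since $P_{y^0}\ge U/2$, condition (4) gives $P_{y^0}g^2\le100|J|/n$.

Expand $\prod_{j\le n}(1+g(x_j))=\sum_le_l$ into elementary symmetric polynomials. In $L_2(P_{y^0}^{\otimes n})$,
$$\|e_l\|_2^2=\binom nl(P_{y^0}g^2)^l\le(100e|J|/l)^l\le4^{-l}\quad\text{for }l\ge m|J|.$$
A monomial of degree less than $m|J|$ has degree less than $m$ in some block, so $\chi^{\otimes J}$ annihilates it. As $\|\chi\|_1\le2$,
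$$\|G_J\|_1\le2^{|J|}\sum_{l\ge m|J|}2^{-l}\le(10s)^{-|J|}.$$
By (3), the total variation for all tasks is at most $T\sum_{j>k}10^{-j}<1/5$.

**Separation.** Let $z=y-y'$ for two distinct tasks. Write $F=F_i(z)$ and $f_0=2i\rho$. We always have $F\le f_0+4\theta$. Under the first prior, $F\le f_0$ when $b=b'=0$, so $\mathbb E(F-f_0)_+\le8\gamma\theta$.

Under the second prior, condition on $b,b'$. Each coordinate independently has $z_u\ge2\rho$ with probability at least $1/5$. Splitting the coordinates in half gives
$$\mathbb P(F<f_0)\le2(4/5)^{M/2}\le\gamma\theta.$$
Some block has $b_j=1$, and each of its coordinates has $z_u\ge1+\rho$ with probability at least $1/5$. Using that block and one other gives
$$\mathbb P(F<f_0+\theta)\le2(4/5)^{50}\le2\gamma.$$
Since $f_0+\theta\le4$, it follows that $\mathbb E(f_0+\theta-F)_+\le6\gamma\theta$.

Average over pairs, and apply Markov's inequality and (5). Lemma 1 then applies with $s_1-s_0=\varepsilon\theta(1-140\gamma-1/5)$. ∎

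### Part (a): hyperplanes over a finite field

**Step 1: The class.** Let $B=\lceil M^{1/d}\rceil$, and choose a prime $q\in[100B/\theta,200B/\theta]$. Choose $M$ distinct points $u\in\{0,\dots,B-1\}^d\subset\mathbb F_q^d$. Let $\mathcal H$ consist of the sets
$$h_u=\{(x_0,x)\in\mathbb F_q^{1+d}:x_0+\langle u,x\rangle=0\}.$$
Each domain point defines an affine equation in $u$. Among $d+1$ consistent equations, one follows from the others. Thus no $d+1$ points are shattered.

**Step 2: The perturbations.** Let $U$ be uniform, and set
$$\kappa^2=q^{-1}(1-q^{-1}),\qquad\varphi_u=\beta(\mathbf 1_{h_u}-1/q)/\kappa,\qquad\varepsilon=\beta\kappa/\sqrt n.$$
The sets $h_u$ are pairwise independent, so the functions $\varphi_u/\beta$ are orthonormal. Also $M/\kappa\le Ck^{5/2}\log k\le C\sqrt n$. Hence (4) holds for a small absolute $\beta$.

For $z=y-y'$ we have $(P_y-P_{y'})(h_u)=\varepsilon z_u$. This gives (5) for $\mathcal H$ with $F_1$.

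Three distinct sets $h_u,h_{u'},h_{u''}$ are independent unless their indices are collinear. In the collinear case, $h_u\cap h_{u'}\subseteq h_{u''}$. Consequently,
$$(P_y-P_{y'})(h_u\cap h_{u'})=\frac\varepsilon q\sum_{u''\text{ on the line through }u,u'}z_{u''}.$$
A line contains at most $B$ indices, because some coordinate is injective on it. Thus $(P_y-P_{y'})(h_u\Delta h_{u'})$ differs from $\varepsilon(z_u+z_{u'})$ by at most $4B\varepsilon/q\le\varepsilon\theta/25$. This gives (5) for $\mathcal H\Delta\mathcal H$ with $F_2$.

**Step 3: The rate.** For both classes, Lemma 3 gives
$$\mathcal E\ge\frac{c\,\theta^{3/2}}{\sqrt{Bn}}\ge\frac{c\,k^{-1/d}}{\sqrt n\log^3k}.$$
If Theorem 1 applies, it already implies (a). Otherwise $d\le C\log\log T$, and the last display implies (a). ∎

### Part (b): halfspaces

Constants in this part may depend on $d$.

**Step 1: The perturbations.** Let $U$ be the standard Gaussian on $\mathbb R^d$, and let $g_0$ be its one-dimensional density. Keep $B=\lceil M^{1/d}\rceil$. Choose $B^{d-1}$ unit vectors $\omega$ whose lines make pairwise angles at least $c/B$. Let $\eta=1/(DB)$, where $D=C_*/\theta$ and $C_*$ is a large constant.

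Fix a nonzero bounded function $\psi$, supported in $[0,1)$ and orthogonal to all polynomials of degree at most $d$. A shifted Legendre polynomial will do. For $M$ of the pairs $u=(\omega,l)$ with $l\in\{0,\dots,B-1\}$, set
$$\varphi_u(x)=\frac{\beta\,\psi\big((\langle\omega,x\rangle-l/B)/\eta\big)}{\sqrt\eta\,g_0(\langle\omega,x\rangle)}.$$
These functions are centered and bounded by $C\beta/\sqrt\eta$. Those with a common direction have disjoint supports.

**Step 2: Interactions between directions.** For a bounded $f$, let $\bar f(t)=\mathbb E_U[f\mid\langle\omega,x\rangle=t]$. If $\bar f$ is smooth, Taylor's formula and the vanishing moments of $\psi$ give
$$|U(\varphi_uf)|\le C\beta\eta^{d+1/2}\int_{l/B}^{l/B+\eta}|\bar f^{(d+1)}|.\tag{6}$$
Suppose $f$ depends only on the projection onto a line at angle $a\in(0,\pi/2]$ to $\omega$. Given $t$, that projection is Gaussian with mean $\pm t\cos a$ and variance $\sin^2a$. Therefore $\|\bar f^{(d+1)}\|_\infty\le C\|f\|_\infty a^{-d-1}$. If $f$ is the indicator of a halfspace, then also $\|\bar f^{(d+1)}\|_1\le Ca^{-d}$.

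At most $Cj^{d-1}$ chosen directions lie within angle $j/B$ of a given line, for $j\ge1$. Summing over dyadic ranges of the angle $a_\omega$ to that line gives
$$\sum_{\omega:\,a_\omega\ge c/(2B)}(\eta/a_\omega)^d\le CD^{-d}.\tag{7}$$

Apply (6) to $f=\sum_{l'}\pm\varphi_{(\omega',l')}$ with $\omega'\neq\omega$. It gives
$$\sum_{l'}|U(\varphi_u\varphi_{(\omega',l')})|\le C\beta^2(\eta/a)^{d+1}.$$
Together with (7) and $U\varphi_u^2\le C\beta^2$, this bounds the absolute row sums of the Gram matrix by $C\beta^2$. Moreover,
$$\sum_u|\varphi_u|\le C\beta B^{d-1}/\sqrt\eta\le C\beta M\sqrt D\le C\beta\sqrt n.$$
Once $C_*$ is fixed, (4) therefore holds for a small constant $\beta$.

**Step 3: The divergence.** Let $\Psi(t)=\int_0^t\psi$, $\varepsilon=\beta\|\Psi\|_\infty\sqrt{\eta/n}$ and $z=y-y'$. Fix a halfspace. At most one chosen direction makes an angle less than $c/(2B)$ with its normal. By (6) and (7), all other directions contribute at most $C\varepsilon D^{-d}$ in absolute value to its measure under $P_y-P_{y'}$.

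In the exceptional direction, $\bar f$ is monotone with values in $[0,1]$. Integration by parts bounds this direction's contribution by $\varepsilon\max_l|z_{(\omega,l)}|$. A suitable halfspace with normal $\omega$ attains that value.

Thus the divergence is within $C\varepsilon D^{-d}$ of $\varepsilon F_1(z)$, which gives (5) for large $C_*$. Lemma 3 yields $\mathcal E\ge c\theta^{3/2}/\sqrt{Bn}$, as required. ∎

## Proof of Theorem 3

We use the notation of Section 6. Constants may depend on $c_0$. Put
$$K=L^83^L,\qquad\varepsilon=\sqrt{L\tau_L/N}=L^{3/2}\sigma.$$
Until Step 4, assume $L\ge v$ and $n\ge K^5$. Since $v\ge2$, we have $\tau_L\ge3^{-L}$ and $\sigma\ge3^{-L}/\sqrt N$.

### Theoretical tools

**Lemma 4.** *Consider a tree with at most $9^j$ nodes at depth $j$ and all leaves at depth $L$. There is a polynomial $p$ in the leaf variables with the following properties.*

1. *$p(0)=0$, and $1-81^{-L}\le p\le1$ on every nonzero Boolean input.*
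2. *For every $j$, each monomial involves leaves from at most $r_j$ subtrees rooted at depth $j$.*

*Proof.* Let $\kappa=1/(4L)$ and
$$A(x)=(1-\kappa)x(3-4x)^2+\kappa x.$$
This cubic maps $[0,1]$ into itself. For $0\le b\le\kappa/4$ and $x\in[b/9,1]$, it satisfies $A(x)\ge(1-\kappa)^2b$. For $x\le1/4$, this follows because $x(3-4x)^2$ is increasing there. For $x\ge1/4$, the term $\kappa x$ suffices.

Give each node a list of polynomials. The list of a leaf is its variable. At an internal node, concatenate the children's lists and divide them into as few groups of size at most nine as possible. Replace each group by $A(\text{sum}/9)$.

If $W_j$ is the total list length at depth $j$, then $W_j\le W_{j+1}/9+9^j$. Hence $W_0\le L+1$. Let $x$ be the sum of the root's list divided by $L+1$.

At the zero input, $x=0$. If some leaf equals one, following its path to the root gives
$$1\ge x\ge\frac{(1-\kappa)^{2L}\kappa}{4(L+1)}\ge\frac1{64L^2}.$$
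Thus $p=1-(1-x)^{300L^3}$ satisfies the first property. It has degree at most $r_j$ in the polynomials listed at depth $j$, which gives the second. ∎

**Lemma 5.** *Let $W$ be the supremum of $|(\mu-\hat\mu)g|$ and $|(\mu-\hat\mu)(gg')|$ over $g,g'\in\mathcal F-\mathcal F$. For $t\ge0$,*
$$\mathbb EW^2\le Cv/N,\qquad\mathbb Ee^{tW}\le e^{Ct\sqrt{v/N}+Ct^2/N},\qquad\mathbb E\big|\Lambda(z^*)-\sup_f\mu f\big|\le C\varepsilon.$$

*Proof.* We use symmetrization and Dudley's inequality [van der Vaart and Wellner, 1996] in the following form. If a bounded class $\mathcal G\ni0$ has $L_2(\hat\mu)$ covering numbers at most $(C/x)^{Cv}$, then
$$\mathbb E\sup_{\mathcal G}|(\mu-\hat\mu)g|\le\frac C{\sqrt N}\,\mathbb E\int_0^{\hat r}\sqrt{v\log(C/x)}\,dx,\qquad\hat r^2=\sup_{\mathcal G}\hat\mu g^2.$$
By (2), this applies to $\mathcal F-\mathcal F$ and to its products, so $\mathbb EW\le C\sqrt{v/N}$. The bounded differences inequality gives the first two claims.

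For the third, the increments telescope, so $\Lambda(z^*)=\sup_f\{\hat\mu f+(\mu-\hat\mu)\pi(f)\}$. The error is therefore at most $\sup_f|(\mu-\hat\mu)(f-\pi(f))|\le4$.

The event $W>\tau_L$ has probability at most $Cv/(N\tau_L^2)\le C\varepsilon$. Outside it, every $f-\pi(f)$ belongs to the fixed class $\{g\in\mathcal F-\mathcal F:\mu g^2\le2\tau_L\}$. For this class, $\mathbb E\hat r^2\le2\tau_L+\mathbb EW\le C\tau_L$. The entropy integral is concave in $\hat r$, so the contribution of this class is at most
$$C\sqrt{v\tau_L\log(C/\tau_L)/N}\le C\varepsilon.\qquad∎$$

### Proof in four steps

**Step 1: Smoothing.** The function $\Lambda$ is $L$-Lipschitz in the supremum norm, and $|\Phi|\le Lw$. With the exact OR in place of $p$, the function $\Phi$ would equal $\Lambda-\Lambda(0)$ on the box. Treating points inside and outside the box separately gives
$$|\Lambda(0)+\Phi(z)-\Lambda(z)|\le2Lw\,81^{-L}+2L\|z\|_\infty^2/w.$$

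Given $\hat\mu$, let $Z$ have independent blocks $Z_j\sim\mathcal N(0,\Gamma_j)$. Every coordinate has variance at most $2\sigma^2$, so $\mathbb E\|Z\|_\infty^2\le CL\sigma^2$. Also $\|z^*\|_\infty\le W$. Hence
$$\mathbb E\big|\Lambda(0)+\mathbb E_Z\Phi(z^*+Z)-\Lambda(z^*)\big|\le CL^{3/2}\sigma+\frac{CL^2}{Nw}\le C\varepsilon.\tag{8}$$

**Step 2: Truncating frequencies.** Call a function *sparse* if it is a finite sum of bounded periodic functions, each depending on at most $r_j$ coordinates at every depth $j$. By Lemma 4, $\Phi$ is sparse.

Let $\mathsf G_j$ be convolution with the law of $Z_j$. Its Fourier multiplier is $e^{-E_j/2}$. Let $\mathsf G'_j$ use the same multiplier, restricted to those $\xi_j$ with at most $r_j$ nonzero entries and $E_j\le56Lr_j$. Both operators are convolutions, so they preserve sparsity.

We have $E_j\ge\sigma^2\|\xi_j\|_2^2$ and $w/\sigma\le27^L$. Choosing a support and then summing each coordinate gives
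$$\sum_{|\mathrm{supp}\,\xi_j|\le r_j}e^{-E_j/4}\le\big(9^j(1+2w/\sigma)\big)^{r_j}\le e^{7Lr_j}.\tag{9}$$

For a sparse $F$, fix all coordinates outside depth $j$. Its Fourier coefficients in the remaining coordinates are bounded by $\|F\|_\infty$ and vanish on supports larger than $r_j$. Therefore
$$\|(\mathsf G_j-\mathsf G'_j)F\|_\infty\le e^{-14Lr_j}e^{7Lr_j}\|F\|_\infty\le\frac{81^{-L}}{2L}\|F\|_\infty.$$

Each $\mathsf G_j$ is a contraction. Replace these operators one at a time. The resulting function $\Phi'(z)=\sum_{\xi\in\Xi}c_\xi e^{\mathrm i\langle\xi,z\rangle}$ satisfies
$$\sup_z|\Phi'(z)-\mathbb E_Z\Phi(z+Z)|\le Lw\,81^{-L}\le\varepsilon.\tag{10}$$
Multiplying (9) over the depths also gives $\sum_\xi|c_\xi|\le e^{CK}/\sqrt N$.

**Step 3: Bias and variance for one pair.** For the analysis, define $Y$ from an unlimited supply of draws. For bounded real $f$, the Poisson generating function gives
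$$\mathbb E\prod_{l\le N'}\Big(1+\frac{\mathrm if(X_l)}N\Big)=e^{\mathrm i\mu f},\qquad\mathbb E\Big|\prod_{l\le N'}\Big(1+\frac{\mathrm if(X_l)}N\Big)\Big|^2=e^{\mu f^2/N}.$$
Thus $\mathbb E[Y\mid\hat\mu]=\Phi'(z^*)$, and
$$\mathbb E[|Y|^2\mid\hat\mu]\le\frac{e^{CK}}N\max_{\xi\in\Xi}e^{\mu f_\xi^2/N}.$$

Because $v\ge2$, the sequence $\tau_{j-1}r_j$ is nondecreasing and $\tau_{L-1}\le3\tau_L$. For $\xi\in\Xi$, the definition of $\Gamma_j$ therefore gives
$$\hat\mu f_\xi^2\le\frac1{\sigma^2}\Big(\sum_j\sqrt{56Lr_j\tau_{j-1}}\Big)^2\le CKN,\qquad\|\xi\|_1^2\le\frac{56L}{\sigma^2}\Big(\sum_jr_j\Big)^2\le CK^3N.$$
Since $\mu f_\xi^2\le\hat\mu f_\xi^2+\|\xi\|_1^2W$, Lemma 5 and $n\ge K^5$ yield
$$\mathbb E|Y|^2\le\frac{e^{CK}}N\,\mathbb Ee^{CK^3W}\le\frac{e^{C'K}}N.$$

The event $N'>2N$ has probability at most $e^{-N/3}$. By Cauchy–Schwarz, discarding $Y$ on this event changes its mean by at most $e^{CK-N/6}/\sqrt N\le C\varepsilon$. Bounded differences also gives $\mathrm{Var}\,\Lambda(0)\le C/N$.

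Combining these bounds with Lemma 5, (8) and (10), we obtain, for some $C_1\ge1$,
$$|\mathbb E\hat d_{t,i}-d_{\mathcal A}(\mathcal D_t,\mathcal D_i)|\le C\sqrt{L/n}\;3^{-L/v},\qquad\mathrm{Var}\,\hat d_{t,i}\le e^{C_1K}/n.\tag{11}$$

**Step 4: Averaging over tasks.** Estimates for disjoint pairs are independent. The pairs containing task $j$ have total weight $(1+\sum_t\alpha_{t,j})/T$. The squares of these weights sum to at most $4/T_\alpha$, so
$$\mathrm{Var}\,\hat S\le\frac{4e^{C_1K}}{nT_\alpha}.$$

Choose the largest integer $L\ge0$ with $C_1L^83^L\le\ell/2$. Then $n\ge K^5$ and $L\le\log\ell$. By maximality,
$$3^{-L/v}\le C\ell^{-1/v}(\log\ell)^{8/v}\le C\ell^{-1/v}\Big(1+\frac{\log\ell}v\Big)^4.$$

If $L\ge v$, use Algorithm 1. Its standard deviation is at most $2e^{-\ell/4}/\sqrt n$, and (11) bounds its bias. Both are within the claimed bound.

If $L<v$, use the plug-in estimator. By Dudley's inequality and bounded differences, its root mean square error is at most $C\sqrt{v/n}\le3C\sqrt{v/n}\,3^{-L/v}$. This is again within the claimed bound. ∎
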